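# Stabilization of Receding Horizon Linear Quadratic Control by Terminal Costs Without Strict Pre-Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained discrete-time receding horizon control with linear dynamics and a quadratic, possibly indefinite, cost. Zanon and Grüne showed that, for controllable and strictly pre-dissipative problems, every terminal cost above a threshold is stabilizing for long horizons. We remove the strictness assumption. Once inputs without any effect are deleted, a quadratic terminal cost that stabilizes for all long horizons exists if and only if the system is stabilizable and every nonzero trajectory from the origin back to the origin has positive cost. It is then sufficient that the sum of terminal cost and required supply be positive definite on the reachable subspace, and necessary that it be semidefinite there. In the controllable, positive definite case we also give an explicit stabilizing horizon that involves no strictness margin, and we determine to first order the closed-loop eigenvalues that approach the unit circle.

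## I. Introduction

A receding horizon controller repeatedly optimizes a prediction of finite length and applies the first input of each prediction. When the stage cost is not positive definite, stability of the resulting loop is usually derived from strict dissipativity. With terminal conditions this gives asymptotic stability [1], and without them it gives practical stability [2].

For linear quadratic problems the natural storage functions may be unbounded from below, in which case one speaks of strict pre-dissipativity [3]. This property does not ensure stability by itself. Zanon and Grüne [4] proved that a quadratic terminal cost repairs this. If the system is controllable and the problem is strictly pre-dissipative in state and input, then every terminal matrix $P^{\rm f}\succ\bar P_{\rm s}$ is stabilizing for all sufficiently long horizons, where $\bar P_{\rm s}$ is the stabilizing solution of a reverse Riccati equation. Nonlinear problems are treated in [5] and problems with non-unique minimizers in [6], again on the basis of strict pre-dissipativity.

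Strictness is essential to the argument of [4], in which the finite-horizon feedback inherits stability from its infinite-horizon limit. Without strictness the Riccati iteration may still converge [7], but the limiting closed loop can have eigenvalues on the unit circle. This raises the following question: which linear quadratic problems can be stabilized by a terminal cost at all, and by which terminal costs?

We show that the answer does not involve strictness. Besides stabilizability, one only needs that leaving the origin and returning to it has positive cost. For controllable systems this means that some rotated cost is positive semidefinite and has a positive definite input block. The threshold for the terminal cost is the negative of the required supply, and it cannot be lowered.

For controllable systems and terminal costs above the threshold we obtain two quantitative results. The first is an explicit stabilizing horizon, whose order in the distance to the threshold is optimal in general. The second describes what is lost without strictness: the spectral radius for horizon $N$ is $1-\gamma/N+O(N^{-2})$, where $\gamma>0$ depends only on the sizes of certain Jordan blocks.

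Section II states the problem. Section III develops the tools, chiefly a relation between the closed-loop spectrum and the cheapest transfers out of the origin. Section IV contains the main results, and Section V compares them with earlier work. Section VI gives two examples on sharpness, and Section VII concludes.

## II. Problem Statement

Consider the system and stage cost
$$
x_{k+1}=Ax_k+Bu_k,\qquad \ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^{\top}H\begin{bmatrix}x\\u\end{bmatrix},\qquad H=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix},\tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $H$ is any symmetric matrix. An input direction $v\ne0$ with $Bv=0$, $S^\top v=0$ and $Rv=0$ affects neither dynamics nor cost. We assume throughout that such directions have been deleted.

We write $P[x]=x^*Px$, and $\rho$ denotes the spectral radius. Norms are Euclidean or spectral. Quadratic forms are extended to complex vectors as Hermitian forms. Real and imaginary parts then decouple in all minimization problems below.

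At time $j$ the controller solves
$$
\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+P^{\rm f}[x_N]\qquad\text{subject to (1) and }x_0=\hat x_j,\tag{2}
$$
with a symmetric matrix $P^{\rm f}$. The closed loop is $\hat x_{j+1}=A\hat x_j+Bu_0^\star$. As in the stability analysis of [4], there are no further constraints. If the minimizer is unique, then $u_0^\star=-K_N\hat x_j$ for a matrix $K_N$.

**Definition II.1.** A horizon $N$ is *stabilizing* if (2) has a minimizer for every initial state and there are $c>0$ and $r\in(0,1)$ such that $\|\hat x_j\|\le cr^j\|\hat x_0\|$ along every closed-loop trajectory, whichever minimizers are used. The matrix $P^{\rm f}$ is *stabilizing* if all sufficiently large horizons are stabilizing.

For symmetric $\Lambda$, the rotated cost matrix $H_\Lambda$ is defined by
$$
H_\Lambda[(x,u)]=\ell(x,u)+\Lambda[x]-\Lambda[Ax+Bu].
$$
We call $\Lambda$ a *storage matrix* if $H_\Lambda\succeq0$. The hypothesis of [4], *strict $(x,u)$-pre-dissipativity*, is that $H_\Lambda\succ0$ for some $\Lambda$.

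A trajectory of length $N$ is a sequence $\mathbf w=(w_0,\dots,w_{N-1})$ of steps $w_k=(x_k,u_k)$ obeying (1). Its cost is $\sum_k\ell(w_k)$. It is a *loop* if $x_0=x_N=0$. We will replace strict pre-dissipativity by the following condition.

**(L)** *Every nonzero loop has positive cost.*

**Example II.2.** Let $A=B=1$ and $\ell(x,u)=2xu+2u^2$. The only storage matrix is $\Lambda=1$, with rotated cost $u^2$. Thus (L) holds, but strict pre-dissipativity fails. The algebraic Riccati equation has the single solution $P=-1$, whose feedback $K=0$ is not stabilizing. Nevertheless, $P^{\rm f}=-1+\epsilon$ with $\epsilon>0$ gives
$$
A-BK_N=1-\frac1{N+1/\epsilon},
$$
so every finite horizon is stabilizing. $\square$

## III. Preliminary Results

Unless stated otherwise, we assume in this section that $(A,B)$ is controllable and that (L) holds.

### A. Cheapest Transfers and Cost Rotation

For trajectories of equal length put $\langle\mathbf w,\mathbf w'\rangle=\sum_k w_k^*Hw_k'$. By (L), this form is an inner product on the loops of any given length. Rotation adds $\Lambda[x_0]-\Lambda[x_N]$ to the cost of a trajectory, so it leaves the cost of loops unchanged.

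For $N\ge n$, any state can be transferred to any other in $N$ steps, and two such transfers differ by a loop. Hence there is a unique cheapest transfer. It is characterized by orthogonality to all loops, and it depends linearly on the end points.

Let $\beta_N(y)$ be the cheapest transfer from $0$ to $y$, and let $\Lambda_N[y]$ be its cost. Let $\Gamma_N[x]$ be the cost of the cheapest transfer from $x$ to $0$. Padding with zero steps shows that $\Lambda_N$ and $\Gamma_N$ are nonincreasing in $N$. Concatenating two transfers into a loop gives $\Lambda_N+\Gamma_{N'}\succeq0$. Therefore the limits
$$
\Lambda_\infty=\lim_{N\to\infty}\Lambda_N,\qquad P_{\rm s}=\lim_{N\to\infty}\Gamma_N
$$
exist, and
$$
\Delta_N:=\Lambda_{N-1}-\Lambda_N\succeq0,\qquad \Delta_N\to0.\tag{3}
$$
The form $\Lambda_\infty$ is the *required supply* in the sense of Willems [8]. Every storage matrix satisfies $\Lambda\preceq\Lambda_\infty$, because $(\Lambda_N-\Lambda)[y]$ is the rotated cost of $\beta_N(y)$.

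### B. The Riccati Equation and the Reversed System

The facts in this subsection are classical in substance [8], [9]. We include proofs because $A$ and $R$ may be singular. The last step of the next proof is the vanishing energy argument of [10].

**Lemma III.1.** *We have $R_{\rm s}:=R+B^\top P_{\rm s}B\succ0$. With $K_{\rm s}=R_{\rm s}^{-1}(S+B^\top P_{\rm s}A)$,*
$$
\ell(x,u)-P_{\rm s}[x]+P_{\rm s}[Ax+Bu]=R_{\rm s}[u+K_{\rm s}x].\tag{4}
$$
*Moreover, $A_{\rm s}:=A-BK_{\rm s}$ satisfies $\rho(A_{\rm s})\le1$.*

*Proof.* We have $\Gamma_{N+1}[x]=\min_u\{\ell(x,u)+\Gamma_N[Ax+Bu]\}$. Taking the infimum over $N$ and exchanging the two infima gives
$$
\inf_u H_{-P_{\rm s}}[(x,u)]=0\quad\text{for all }x.
$$
Thus $H_{-P_{\rm s}}\succeq0$. A nonnegative quadratic function attains its infimum, so for each $x$ the kernel of $H_{-P_{\rm s}}$ contains some $(x,u)$.

If $R_{\rm s}$ were singular, this kernel would also contain a nonzero vector $(0,v)$, and the rank of $H_{-P_{\rm s}}$ would be at most $n_u-1$. The loops of length $n+1$ form a space of dimension $(n+1)n_u-n$. Requiring $H_{-P_{\rm s}}w_k=0$ for all $k$ would impose at most $(n+1)(n_u-1)$ linear conditions. A nonzero loop of cost zero would remain, contrary to (L). So $R_{\rm s}\succ0$, and completing the square gives (4).

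Put $v=u+K_{\rm s}x$. By (4), $(\Gamma_N-P_{\rm s})[x]$ is the least *energy* $\sum_kR_{\rm s}[v_k]$ needed to steer
$$
x_{k+1}=A_{\rm s}x_k+Bv_k\tag{5}
$$
from $x$ to $0$ in $N$ steps. This energy tends to zero. If $\xi^*A_{\rm s}=\mu\xi^*$ with $|\mu|>1$, each such input satisfies $\xi^*x=-\sum_k\mu^{-k-1}\xi^*Bv_k$. The Cauchy–Schwarz inequality then gives $\xi^*x=0$ for every $x$, so $\xi=0$. ∎

**Proposition III.2.** *Let $(A,B)$ be controllable.*

*(a) Condition (L) holds if and only if some $\Lambda$ satisfies*
$$
H_\Lambda\succeq0,\qquad R-B^\top\Lambda B\succ0.\tag{6}
$$

*(b) Under (L), strict $(x,u)$-pre-dissipativity holds if and only if $\rho(A_{\rm s})<1$.*

*Proof.* (a) Under (L), take $\Lambda=-P_{\rm s}$. Conversely, the first nonzero step of a loop has the form $(0,u)$. Under (6) its rotated cost is positive, and all other steps have nonnegative rotated cost.

(b) If $A_{\rm s}x=\mu x$ with $|\mu|=1$ and $x\ne0$, then $H_\Lambda[(x,-K_{\rm s}x)]$ does not depend on $\Lambda$, and it vanishes by (4). So no $H_\Lambda$ is positive definite.

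If $\rho(A_{\rm s})<1$, let $X-A_{\rm s}^\top XA_{\rm s}=I$ and $\Lambda=tX-P_{\rm s}$. In the variables $(x,v)$ the rotated cost is
$$
t\|x\|^2-2t\,x^\top A_{\rm s}^\top XBv+(R_{\rm s}-tB^\top XB)[v].
$$
This is positive definite for small $t>0$. ∎

Since $[A\ B]$ is onto, we can complete $x^+=Ax+Bu$ to linear coordinates $(x^+,\bar u)$ on the space of steps. Expressing $x$ and $\ell$ in these coordinates defines the *reversed system*. Its trajectories are those of (1) read backwards, with the same costs. It is therefore controllable and satisfies (L), and the roles of $\Lambda_N$ and $\Gamma_N$ are exchanged. Applying (4) to it shows that $\Lambda_\infty$ is a storage matrix, and hence the largest one.

### C. Convergence of the Required Supply

The next lemma is needed only for the explicit horizon bound. It uses a result of Halász [11], also stated in [12, Section 1]: for each integer $M\ge1$ there is a polynomial $\phi$ of degree at most $M$ with $\phi(0)=1$, $\phi(1)=0$ and $|\phi(\zeta)|\le e^{2/M}$ for $|\zeta|\le1$.

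**Lemma III.3.** *Let $M\ge1$ be an integer and $\theta=e^{4n/M}-1$. For all $N\ge2nM+n+1$,*
$$
\Delta_N\preceq n\theta^2(\Lambda_n-\Lambda_\infty).
$$

*Proof.* Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_{\rm s}$, and put
$$
q(\zeta)=\prod_{j=1}^n\phi(\mu_j\zeta)=\sum_{k=0}^{nM}q_k\zeta^k.
$$
The polynomial $\zeta^{nM}q(1/\zeta)$ is divisible by the characteristic polynomial of $A_{\rm s}$. Since $|\mu_j|\le1$, Parseval's identity and the Cayley–Hamilton theorem give
$$
q_0=1,\qquad\sum_{k\ge1}|q_k|^2\le\theta,\qquad\sum_{k=0}^{nM}q_kA_{\rm s}^{nM-k}=0.\tag{7}
$$

We first bound $\Lambda_{N'}-\Lambda_\infty$ for $N'=nM+n$. Let $v_0,\dots,v_{n-1}$ steer (5) from $x$ to $0$ with least energy, and extend this sequence by zero. The input $\tilde v_i=-\sum_{k\ge1}q_kv_{i-k}$ steers $x$ in $N'$ steps to
$$
\sum_{k=0}^{nM}q_kA_{\rm s}^{nM-k}A_{\rm s}^nx=0.
$$
It is a sum of $n$ sequences, of which the one containing $v_j$ has energy at most $\theta R_{\rm s}[v_j]$. Hence $\Gamma_{N'}-P_{\rm s}\preceq n\theta(\Gamma_n-P_{\rm s})$. For the reversed system this inequality reads
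$$
\Lambda_{N'}-\Lambda_\infty\preceq n\theta(\Lambda_n-\Lambda_\infty).\tag{8}
$$

Now fix $y$ and put $\beta=\beta_N(y)$. Let $\beta'$ and $\tilde\beta$ be $\beta_{N-1}(y)$ and $\beta_{N'}(y)$, padded in front with zeros to length $N$. In the rest of the proof, norms of loops refer to $\langle\cdot,\cdot\rangle$.

The loop $\alpha=\beta'-\beta$ satisfies $\|\alpha\|^2=\Delta_N[y]$. It is orthogonal to every loop whose first input is zero, because both $\beta$ and $\beta'$ are. Let $u$ be its first input. By (4), $\|\alpha\|^2\ge R_{\rm s}[u]$.

By (7), the input $v_k=q_ku$ in (5) generates a loop $\tilde\alpha$ with the same first input $u$, supported on the steps $0,\dots,nM$. It satisfies $\|\tilde\alpha\|^2\le(1+\theta)R_{\rm s}[u]$. Consequently,
$$
\|\tilde\alpha-\alpha\|^2=\|\tilde\alpha\|^2-\|\alpha\|^2\le\theta\|\alpha\|^2.
$$
The loop $\tilde\beta-\beta'$ has first input zero, and $\tilde\alpha$ and $\tilde\beta$ have disjoint supports. Therefore
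$$
\|\alpha\|^2=\langle\alpha,\beta'\rangle=\langle\alpha,\tilde\beta\rangle=\langle\alpha-\tilde\alpha,\tilde\beta\rangle=\langle\alpha-\tilde\alpha,\tilde\beta-\beta\rangle\le\sqrt\theta\,\|\alpha\|\,\|\tilde\beta-\beta\|.
$$
Since $\|\tilde\beta-\beta\|^2=(\Lambda_{N'}-\Lambda_N)[y]$, we obtain $\Delta_N\preceq\theta(\Lambda_{N'}-\Lambda_\infty)$. The claim follows from (8). ∎

### D. A Dual Description of the Closed-Loop Spectrum

Put $F_N=P^{\rm f}+\Lambda_N$. For $N\ge n+1$, let $\bar A_Ny$ be the state of $\beta_N(y)$ at time $N-1$. By the principle of optimality, the first $N-1$ steps of $\beta_N(y)$ form $\beta_{N-1}(\bar A_Ny)$.

**Lemma III.4.** *Let $N\ge n+1$ and $F_N\succ0$. Then (2) has a unique minimizer. For every eigenvalue $z\ne0$ of $A-BK_N$ there are nonzero $y,\eta\in\mathbb C^n$ with*
$$
\bar A_Ny=z\eta,\qquad F_Ny=F_{N-1}\eta.\tag{9}
$$

*Proof.* A trajectory starting at $0$ is the sum of $\beta_N(x_N)$ and a loop. Its objective value in (2) is $F_N[x_N]$ plus the cost of that loop. So the objective is strictly convex in the inputs. The same holds for horizon $N-1$, since $F_{N-1}\succeq F_N$. The minimizer $\mathbf w$ is characterized by
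$$
\langle\mathbf w',\mathbf w\rangle+(x'_N)^*P^{\rm f}x_N=0\quad\text{for all trajectories }\mathbf w'\text{ with }x'_0=0.\tag{10}
$$
Let $T_Nx$ be the end point of the minimizer starting at $x$. The principle of optimality gives $T_N=T_{N-1}(A-BK_N)$.

For an arbitrary trajectory $\mathbf w$, the number $\langle\beta_N(y),\mathbf w\rangle$ depends on $\mathbf w$ only through its end points, because $\beta_N(y)$ is orthogonal to loops. Thus there is a matrix $\Phi_N$ with
$$
\langle\beta_N(y),\mathbf w\rangle=y^*(\Lambda_Nx_N-\Phi_Nx_0).
$$
Taking for $\mathbf w$ a transfer to $0$ in $N-1$ steps followed by a zero step, we find $\Phi_N=\bar A_N^\top\Phi_{N-1}$. Taking $\mathbf w'=\beta_N(y)$ in (10), we find $F_NT_N=\Phi_N$, and likewise $F_{N-1}T_{N-1}=\Phi_{N-1}$. Together these give
$$
F_NT_{N-1}(A-BK_N)=\bar A_N^\top F_{N-1}T_{N-1}.\tag{11}
$$

Let $(A-BK_N)x=zx$ with $x\ne0$ and $z\ne0$. Suppose $T_{N-1}x=0$. Then the minimizer for horizon $N-1$, followed by a zero step, satisfies (10), so it is the minimizer for horizon $N$. Its last $N-1$ steps are the minimizer for horizon $N-1$ starting at $zx$. By linearity, $x_{k+1}=zx_k$ for all $k<N$. This gives $0=x_N=z^Nx$, which is impossible.

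Hence $T_{N-1}x\ne0$, and (11) shows that $zF_N-\bar A_N^\top F_{N-1}$ is singular. So is its transpose $zF_N-F_{N-1}\bar A_N$. Take $y\ne0$ in the kernel of the latter, and put $\eta=F_{N-1}^{-1}F_Ny$. ∎

## IV. Stabilizing Terminal Costs

We first prove a stability test for a single horizon and deduce the main theorem from it. We then make the horizon explicit. Finally, we locate the closed-loop eigenvalues.

### A. Sufficient and Necessary Conditions

For controllable $(A,B)$ define
$$
\sigma=\inf_{|z|\ge1}\frac{\sigma_n([A-zI\ \ B])}{|z|},
$$
where $\sigma_n$ denotes the $n$th singular value. The quotient is continuous, is positive by the Hautus test, and tends to $1$ as $|z|\to\infty$. Hence $\sigma>0$.

**Proposition IV.1.** *Let $(A,B)$ be controllable and let (L) hold. Let $\Lambda$ be a storage matrix with $P^{\rm f}+\Lambda\succeq\epsilon I$ for some $\epsilon>0$, and put*
$$
\kappa=\|H_\Lambda\|+\|\Lambda_n-\Lambda\|.
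$$
*Then every horizon $N\ge n+1$ satisfying*
$$
4\kappa\|\Delta_N\|<\sigma^2\epsilon^2\tag{12}
$$
*is stabilizing.*

*Proof.* Put $\Pi_k=\Lambda_k-\Lambda\succeq0$, so that $\Pi_{N-1}=\Pi_N+\Delta_N$. Since $F_N\succeq\epsilon I$, Lemma III.4 applies. Suppose that $A-BK_N$ has an eigenvalue $z$ with $|z|\ge1$, and take $y,\eta$ as in (9). Let $w=(z\eta,u)$ be the last step of $\beta_N(y)$, and define
$$
d=y-\eta,\qquad\xi=\Pi_Ny,\qquad\mathcal E=H_\Lambda[w]+\Delta_N[\eta]+\Pi_N[d].
$$
All three terms of $\mathcal E$ are nonnegative. We will show that $\mathcal E=0$.

By the definition of $\Lambda_N$, the Hermitian form
$$
(x,u)\mapsto\Pi_{N-1}[x]+H_\Lambda[(x,u)]-\Pi_N[Ax+Bu]
$$
is nonnegative and vanishes at $w$. So $w$ lies in its kernel, and we have
$$
\Pi_N[y]=|z|^2\Pi_{N-1}[\eta]+H_\Lambda[w],\qquad
H_\Lambda w=\begin{bmatrix}A^\top\xi-z\Pi_{N-1}\eta\\B^\top\xi\end{bmatrix}.\tag{13}
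$$
Expanding $\eta=y-d$ gives
$$
\Pi_{N-1}[\eta]=\Pi_N[y]-2\operatorname{Re}\xi^*d+\Pi_N[d]+\Delta_N[\eta].
$$
Since $|z|\ge1$, the first identity in (13) now yields
$$
\mathcal E\le2\operatorname{Re}\xi^*d.\tag{14}
$$

We estimate $d$ and $\xi$ in turn. By (9), $F_Nd=\Delta_N\eta$, and hence
$$
\epsilon\|d\|\le\|\Delta_N\eta\|\le\sqrt{\|\Delta_N\|\,\mathcal E}.\tag{15}
$$
Put $g=\Delta_N\eta-\Pi_Nd$. Then $\Pi_{N-1}\eta=\xi+g$, and the second identity in (13) becomes
$$
[A-zI\ \ B]^\top\xi=H_\Lambda w+z\begin{bmatrix}g\\0\end{bmatrix}.
$$
The matrix $[\Delta_N^{1/2}\ \ \Pi_N^{1/2}]$ has squared norm $\|\Pi_{N-1}\|\le\|\Pi_n\|$. Therefore
$$
\|g\|^2\le\|\Pi_n\|\,(\Delta_N[\eta]+\Pi_N[d]).
$$
Also $\|H_\Lambda w\|^2\le\|H_\Lambda\|\,H_\Lambda[w]$. Using $|z|\ge1$ and the Cauchy–Schwarz inequality, we get
$$
\sigma\|\xi\|\le\|H_\Lambda w\|+\|g\|\le\sqrt{\kappa\,\mathcal E}.\tag{16}
$$
Combining (14)–(16) gives $\sigma\epsilon\,\mathcal E\le2\sqrt{\kappa\|\Delta_N\|}\,\mathcal E$. By (12), $\mathcal E=0$.

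It follows from (15) that $y=\eta$, and from $\Delta_N[\eta]=0$ that $\Lambda_{N-1}[y]=\Lambda_N[y]$. By uniqueness of cheapest transfers, $\beta_N(y)$ is a zero step followed by $\beta_{N-1}(y)$. On the other hand, its first $N-1$ steps are $\beta_{N-1}(zy)=z\beta_{N-1}(y)$. Its states thus satisfy $x_k=zx_{k+1}$ for all $k<N$. This gives $0=x_0=z^Ny$, a contradiction. ∎

We now drop controllability. Let $\mathcal R$ be the reachable subspace. Trajectories starting at the origin stay in $\mathcal R$, and the restriction of (1) to $\mathcal R$ is controllable. So under (L) the required supply $\Lambda_\infty$ is a well-defined quadratic form on $\mathcal R$.

**Theorem IV.2.** *Consider problem (2) with arbitrary symmetric $H$ and $P^{\rm f}$, and with ineffective inputs deleted.*

*(a) Suppose that $(A,B)$ is stabilizable, (L) holds, and $P^{\rm f}+\Lambda_\infty$ is positive definite on $\mathcal R$. Then for all sufficiently large $N$ the minimizer of (2) is unique and the closed loop is globally exponentially stable.*

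*(b) Suppose that infinitely many horizons are stabilizing. Then $(A,B)$ is stabilizable, (L) holds, and $P^{\rm f}+\Lambda_\infty$ is positive semidefinite on $\mathcal R$.*

*In particular, a stabilizing terminal matrix exists if and only if $(A,B)$ is stabilizable and (L) holds. In that case the matrices in (a) form exactly the interior of the set of stabilizing terminal matrices.*

*Proof.* (a) The Hessian of the objective with respect to the inputs involves only trajectories starting at $0$. It is therefore the Hessian of the restricted problem, which is positive definite for large $N$ by the proof of Lemma III.4. If $\mathcal R=\{0\}$, this follows directly from (L). So the minimizer is unique for all initial states.

The subspace $\mathcal R$ is invariant under $A-BK_N$, which acts there as the closed loop of the restricted problem. By (3) and Proposition IV.1 with $\Lambda=\Lambda_\infty$, this restriction is Schur stable for large $N$. On $\mathbb R^n/\mathcal R$ the closed loop acts as $A$, which is Schur stable there by stabilizability.

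(b) Every state can be steered asymptotically to $0$, so $(A,B)$ is stabilizable. For a stabilizing horizon the objective is bounded from below. By homogeneity it is nonnegative on trajectories starting at $0$. Every loop can be padded to such a horizon, so all loops have nonnegative cost.

Suppose that a nonzero real loop has cost zero. Delete its leading zero steps, so that its first input is some $v\ne0$. Then append zero steps until its length is a stabilizing horizon. The result is a minimizer of (2) for $x_0=0$, so stability forces $Bv=0$.

The first step and the remainder are then both loops. Both must have cost zero, so $v^\top Rv=0$. Adding $tv$ to the first input of an arbitrary trajectory therefore changes the objective by $2t\,v^\top(Sx_0+Ru_0)$. Boundedness from below forces $S^\top v=0$ and $Rv=0$. Thus $v$ is an ineffective input, a contradiction. This proves (L).

Finally, for $y\in\mathcal R$ the objective value of $\beta_N(y)$ is $(P^{\rm f}+\Lambda_N)[y]$. This is nonnegative for infinitely many $N$, and we let $N\to\infty$. ∎

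### B. An Explicit Horizon

**Theorem IV.3.** *Let $(A,B)$ be controllable and let (L) hold. Let $\Lambda$ be any storage matrix, let $\epsilon>0$, and put $\kappa=\|H_\Lambda\|+\|\Lambda_n-\Lambda\|$. Then every horizon*
$$
N\ge12n^2+28\,n^{5/2}\,\frac{\kappa}{\sigma\epsilon}\tag{17}
$$
*is stabilizing for every terminal matrix $P^{\rm f}\succeq-\Lambda+\epsilon I$.*

*Proof.* Let $M=\lceil4n+14n^{3/2}\kappa/(\sigma\epsilon)\rceil$. Then (17) implies $N\ge2nM+n+1$. Since $4n/M\le1$, we have
$$
\theta=e^{4n/M}-1\le\frac{4(e-1)n}{M}\le\frac{7n}{M}.
$$
Moreover, $0\preceq\Lambda_n-\Lambda_\infty\preceq\Lambda_n-\Lambda$. Lemma III.3 gives
$$
4\kappa\|\Delta_N\|\le\frac{196\,n^3\kappa^2}{M^2}<\sigma^2\epsilon^2,
$$
and Proposition IV.1 applies. ∎

**Remark IV.4.** Evaluating the rotated cost along any fixed linear family of $n$-step transfers gives $\kappa\le c\|H_\Lambda\|$, with $c$ depending only on $(A,B)$. So the sufficient horizon depends on the costs only through the ratio $\|H_\Lambda\|/\epsilon$. No lower bound on $H_\Lambda$ beyond semidefiniteness is used, and no upper bound on $P^{\rm f}$. For stabilizable systems the theorem can be applied to the restriction to $\mathcal R$.

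### C. The Closed-Loop Eigenvalues

For $m\ge1$ define the monic polynomial
$$
p_m(\zeta)=\frac1{(m-1)!}\sum_{j=0}^m\binom mj(2m-1-j)!\,\zeta^j.
$$
Thus $p_1=\zeta+1$, $p_2=\zeta^2+4\zeta+6$ and $p_3=\zeta^3+9\zeta^2+36\zeta+60$. Up to a constant, $p_m(-\zeta)$ is the denominator of the $(m-1,m)$ Padé approximant of $e^\zeta$.

Let $Z_m$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere, and let $e_m$ be the last unit vector. Put
$$
W_m=\int_0^1e^{-tZ_m}e_me_m^\top e^{-tZ_m^\top}dt\succ0,\qquad C_m=Z_m-e_me_m^\top W_m^{-1}.
$$
The matrix $C_m$ is the closed loop of Kleinman's controller [13] for a chain of $m$ integrators. The stability argument in the next proof is his.

**Lemma IV.5.** *The characteristic polynomial of $C_m$ is $p_m$. Its roots are simple and have negative real parts.*

*Proof.* Consider $f^{(m)}=v$ with initial state $x=(f(0),\dots,f^{(m-1)}(0))$. The input $v(t)=-e_m^\top e^{-tZ_m^\top}W_m^{-1}x$ steers the state to $0$ at $t=1$, and it is a polynomial of degree less than $m$. Hence $f$ is a linear combination of the polynomials $(1-t)^r$ with $m\le r\le2m-1$.

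For each of these, the value of $p_m(d/dt)(1-t)^r$ at $t=0$ is a multiple of
$$
\sum_{j=0}^m(-1)^j\binom mj\frac{(2m-1-j)!}{(r-j)!}.
$$
This sum vanishes, because the quotient is a polynomial in $j$ of degree $2m-1-r<m$. Since $f^{(m)}(0)=-e_m^\top W_m^{-1}x$ and $x$ is arbitrary, the row $e_m^\top W_m^{-1}$ consists of the lower coefficients of $p_m$. So $C_m$ is the companion matrix of $p_m$.

Comparing coefficients gives $\zeta p_m''-(\zeta+2m-1)p_m'+mp_m=0$. As $p_m(0)\ne0$, a multiple root would be a regular point of this differential equation and would force $p_m\equiv0$.

Finally, differentiating the integrand of $W_m$ gives
$$
C_mW_m+W_mC_m^\top=-e_me_m^\top-e^{-Z_m}e_me_m^\top e^{-Z_m^\top}.
$$
A left eigenvector of $C_m$ for an eigenvalue with nonnegative real part would therefore annihilate $e_m$. It would then be a left eigenvector of $Z_m$, contrary to controllability of $(Z_m,e_m)$. ∎

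**Theorem IV.6.** *Let $(A,B)$ be controllable, let (L) hold, and let $P^{\rm f}+\Lambda_\infty\succ0$. As $N\to\infty$, each Jordan block of $A_{\rm s}$ of size $m$ with eigenvalue $\mu$ on the unit circle contributes to the spectrum of $A-BK_N$ the $m$ eigenvalues*
$$
\mu\Big(1+\frac\zeta N\Big)+O(N^{-2}),\qquad p_m(\zeta)=0.\tag{18}
$$
*The remaining eigenvalues converge to those of $A_{\rm s}$ in the open unit disc. Consequently, if strict $(x,u)$-pre-dissipativity fails, then*
$$
\rho(A-BK_N)=1-\frac\gamma N+O(N^{-2}),
$$
*where $\gamma>0$ is the least value of $-\operatorname{Re}\zeta$ among the roots occurring in (18).*

*Proof.* We derive a formula for the closed loop, rescale it, and expand it in powers of $1/N$.

*Step 1: the closed loop.* Rescale the input of (5) so that $R_{\rm s}=I$. By (4), the objective is
$$
P_{\rm s}[x_0]+\sum_{k<N}\|v_k\|^2+(P^{\rm f}-P_{\rm s})[x_N].
$$
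Let $G_N=\sum_{k<N}A_{\rm s}^kBB^*(A_{\rm s}^*)^k$. For given $x_N$, the least-energy input is
$$
v_k=B^*(A_{\rm s}^*)^{N-1-k}G_N^{-1}(x_N-A_{\rm s}^Nx_0),
$$
with energy $G_N^{-1}[x_N-A_{\rm s}^Nx_0]$. Hence $\Lambda_N=G_N^{-1}-P_{\rm s}$, and the optimal end point is $F_N^{-1}G_N^{-1}A_{\rm s}^Nx_0$. The closed-loop matrix is therefore
$$
A_{\rm s}-BB^*(A_{\rm s}^*)^{N-1}\Omega_NA_{\rm s}^N,\qquad\Omega_N=G_N^{-1}-G_N^{-1}F_N^{-1}G_N^{-1}.\tag{19}
$$
Here $F_N^{-1}$ is bounded, since $F_N\succeq P^{\rm f}+\Lambda_\infty\succ0$. Formula (19) keeps its form under a complex change of basis $x=V\tilde x$, in which $G_N$ and $F_N^{-1}$ transform as $X\mapsto V^{-1}XV^{-*}$.

*Step 2: coordinates.* Choose a basis in which $A_{\rm s}=\operatorname{diag}(\Theta e^Z,A_2)$, where
$$
Z=\bigoplus_iZ_{m_i},\qquad\Theta=\bigoplus_i\mu_iI_{m_i},\qquad|\mu_i|=1,\qquad\rho(A_2)<1.
$$
Let $b_i$ be the row of $B$ belonging to the last coordinate of block $i$. By the Hautus test, the rows $b_i$ belonging to one eigenvalue are linearly independent.

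We may take them orthonormal. Indeed, if $\mu_j=\mu_i$, $j\ne i$ and $m_j\ge m_i$, we can add to block $i$ a multiple of the last $m_i$ coordinates of block $j$. This commutes with $Z$ and $\Theta$ and adds a multiple of $b_j$ to $b_i$. We can also scale each block. These operations allow Gram–Schmidt orthonormalization in order of decreasing block size.

Next change basis by $D_N$, which equals $\operatorname{diag}(N^{m_i-1},\dots,N,1)$ on block $i$ and the identity on the block of $A_2$. Since $\|D_N^{-1}\|\le1$, the matrix $F_N^{-1}$ remains bounded. In the new coordinates,
$$
A_{\rm s}=\operatorname{diag}(\Theta e^{Z/N},A_2),\qquad B=\begin{bmatrix}B_1+O(N^{-1})\\B_2\end{bmatrix},
$$
where block $i$ of $B_1$ is $e_{m_i}b_i$.

*Step 3: the Gramian.* Up to an error $O(1)$, block $(i,j)$ of $(G_N)_{11}$ is
$$
b_ib_j^*\sum_{k<N}(\mu_i\bar\mu_j)^k\,e^{kZ_{m_i}/N}e_{m_i}e_{m_j}^\top e^{kZ_{m_j}^\top/N}.
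$$
For $\mu_i\ne\mu_j$ this is $O(1)$ by summation by parts. For $\mu_i=\mu_j$ and $i\ne j$ it vanishes. For $i=j$ it is $N$ times a Riemann sum. With $W=\bigoplus_iW_{m_i}$ and $\mathcal G=e^ZWe^{Z^\top}$, we obtain
$$
(G_N)_{11}=N\mathcal G+O(1).
$$
Also $(G_N)_{12}=O(1)$, and $(G_N)_{22}$ has a positive definite limit. Block inversion gives
$$
(G_N^{-1})_{11}=N^{-1}\mathcal G^{-1}+O(N^{-2}),\qquad(G_N^{-1})_{12}=O(N^{-1}),\qquad(G_N^{-1})_{22}=O(1).
$$
Thus $\Omega_N$ is bounded and $(\Omega_N)_{11}=N^{-1}\mathcal G^{-1}+O(N^{-2})$.

*Step 4: perturbation.* Powers of $A_2$ decay geometrically, and $\Theta$ commutes with $Z$ and $\mathcal G$. So (19) equals
$$
\begin{bmatrix}\Theta&0\\0&A_2\end{bmatrix}+\frac1N\begin{bmatrix}(Z-B_1B_1^*W^{-1})\Theta&0\\-B_2B_1^*W^{-1}\Theta&0\end{bmatrix}+O(N^{-2}).
$$
By orthonormality of the $b_i$, the diagonal block of the second matrix belonging to an eigenvalue $\mu$ of $\Theta$ is $\mu\bigoplus_{i:\mu_i=\mu}C_{m_i}$.

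We now use a standard fact [14, Chapter V]. If $X_1$ and $X_2$ have disjoint spectra and $E$ is small, then $\operatorname{diag}(X_1,X_2)+E$ is similar to a block diagonal matrix with blocks $X_i+E_{ii}+O(\|E\|^2)$. It shows that the eigenvalues near $\mu$ are those of
$$
\mu\Big(I+\frac1N\bigoplus_{i:\mu_i=\mu}C_{m_i}\Big)+O(N^{-2}).
$$
By Lemma IV.5, the direct sum is diagonalizable. Gershgorin's theorem in a diagonalizing basis gives (18), with multiplicities. The other eigenvalues converge to those of $A_2$ by continuity. The last assertion follows from Proposition III.2(b) and Lemma IV.5. ∎

The first-order terms in (18) do not depend on $P^{\rm f}$. For instance, $\gamma=1$ if the eigenvalues of $A_{\rm s}$ on the unit circle are semisimple, and a block of size two contributes $\zeta=-2\pm i\sqrt2$.

## V. Relation With Known Results

### A. Strictly Pre-Dissipative Problems

Suppose that $(A,B)$ is controllable and the problem is strictly $(x,u)$-pre-dissipative. Then (L) holds. Up to sign, the reverse Riccati equation of [4] is the Riccati equation of our reversed system, which is also strictly pre-dissipative. Applying Lemma III.1 and Proposition III.2(b) to that system gives $\bar P_{\rm s}=-\Lambda_\infty$.

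Theorem IV.2(a) therefore contains the main theorem of [4], which is Theorem IV.9 in the preprint of January 2025. Theorem IV.3 adds to it even in the strict case, since its horizon stays bounded as $H_\Lambda$ approaches a singular matrix with $\|H_\Lambda\|/\epsilon$ bounded.

Strictness with respect to the state alone is covered as well. If $H_\Lambda[(x,u)]\ge c\|x\|^2$ with $c>0$, then a loop of cost zero has $x_k=0$ and $H_\Lambda w_k=0$ for all $k$. Its inputs are then ineffective, so (L) holds once such inputs are deleted.

For nonlinear problems, Grüne and Zanon [5, Section III-C] use the required supply as a lower bound for the terminal cost and conjecture that such a bound is necessary. Theorem IV.2(b) is a linear quadratic counterpart, with the required supply computed without a strictness term. It is the elementary half of the theorem.

### B. Semidefinite Stage Costs

It is classical that stability without a state penalty can be enforced by a terminal equality constraint [13], [15]. Stability can also be obtained by choosing the terminal matrix so that the Riccati iteration is monotone [16]. Theorem IV.2 needs neither device. Horizon bounds for more general terminal costs appear, for example, in [17], under a detectability condition. Detectability of the rotated cost fails in Example II.2, to which Theorem IV.3 applies.

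## VI. Examples

The first example shows that the order $1/\epsilon$ in (17) cannot be improved in general.

**Example VI.1.** Let
$$
A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad\ell(x,u)=u^2,\qquad P^{\rm f}=t\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad t>0.
$$
Theorem IV.3 applies with $\Lambda=0$ and $\epsilon=(3-2\sqrt2)t$. Here $P_{\rm s}=0$ and $A_{\rm s}=A$. For even $N$ we have $A^N=I$ and $G_N=NI$, so (19) gives
$$
K_N=[1\ \ {-1}]\,\big((P^{\rm f})^{-1}+NI\big)^{-1}.
$$
The first entry $k_1$ of $K_N$ is a positive multiple of $N-1/t$, and $\det(I-A+BK_N)=2k_1$. If $N\le1/t$, the closed loop therefore has a real eigenvalue greater than or equal to $1$. So no even horizon $N\le(3-2\sqrt2)/\epsilon$ is stabilizing. $\square$

The second example concerns singular $P^{\rm f}+\Lambda_\infty\succeq0$, for which [4] gives no general statement. It shows that "definite" cannot be weakened to "semidefinite" in Theorem IV.2(a), and that "semidefinite" cannot be strengthened to "definite" in Theorem IV.2(b).

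**Example VI.2.** Let $U$ be a $3\times3$ cyclic permutation matrix, and take $A=2U$, $B=I$ and $\ell(x,u)=\|u\|^2$. The problem is strictly $(x,u)$-pre-dissipative with $\Lambda=-I$. We have $\Lambda_N=3I/(4^N-1)$, so $\Lambda_\infty=0$.

For $P^{\rm f}=0$ the optimal input is zero, and no horizon is stabilizing.

For $P^{\rm f}=P_0=\operatorname{diag}(0,3,3)$, the Riccati iteration is
$$
P_{k+1}=4U^\top P_k(I+P_k)^{-1}U=U^\top P_kU.
$$
It permutes the diagonal entries and never converges. The closed-loop matrix $2(I+P_{N-1})^{-1}U$ is a cyclic permutation with weights $2,\frac12,\frac12$, so its cube is $\frac12I$. Every horizon is stabilizing. $\square$

## VII. Conclusions

For unconstrained linear quadratic receding horizon control without ineffective inputs, stabilizability and positive cost of nonzero loops are exactly what is needed for a stabilizing terminal cost to exist. The required supply determines the set of such costs up to its boundary. Both stable and unstable behavior occur on that boundary, and we have not classified it. For controllable systems and terminal costs above the threshold, the stabilizing horizon can be bounded without a strictness margin. Strict pre-dissipativity then decides whether the spectral radius stays bounded away from one as the horizon grows.
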